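\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\X}{\mathbb X}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\cG}{\mathcal G}
\newcommand{\cU}{\mathcal U}
\newcommand{\cF}{\mathcal F}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}

\title[Melting of root lattices]{MELTING OF COMPLEX ROOT LATTICES UNDER DIFFERENTIATION}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Iterated differentiation tends to arrange real roots into a lattice. We show that it can have the opposite effect on complex roots. We place $n$ roots on a polar lattice sampling a positive Lipschitz radial density, move them by independent, bounded, isotropic displacements of size $\eps/\sqrt n$, and differentiate about $tn$ times, $0<t<1$. We study the roots near a point $z_n$ with $1/n\ll|z_n|\ll1$, under a non-resonance condition that excludes a vanishing proportion of the orders of differentiation. Let $s$ be $\pi$ times the limiting ratio of the mean square displacement to the area of a cell, in the layer that reaches the origin at time $t$. For $0<s<1/2$, the rescaled roots converge to the zeros of a conditionally Gaussian entire function directed by a Gaussian multiplicative chaos. This limit depends only on $s$. When $\eps\to0$ and $|z_n|\gg n^{-1/2}$, there is a sharp threshold for $\eps$: below it the lattice survives, and above it the roots converge to the zeros of the Gaussian entire function. We also give versions at the origin, where the $L^2$ normalisation degenerates exactly for $s\ge1/2$, and for real polynomials away from the real axis.
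\end{abstract}

\maketitle

\section{INTRODUCTION}

The Gauss--Lucas theorem confines the roots of all the derivatives of a polynomial to the convex hull of its own roots, but it does not say how they are arranged there. When the degree $n$ is large and the polynomial is differentiated about $tn$ times, one can ask for the density of the roots and for their local pattern. The two questions are linked. Steinerberger \cite{St} derived his equation for the density of real roots by assuming that they are locally evenly spaced. Galligo \cite{Ga} proposed equations for complex roots by assuming that they are locally close to a rectangular lattice adapted to polar coordinates, and that differentiation maintains this property. We study whether such a planar lattice is stable.

\subsection{Real roots}
On the line the lattice attracts other configurations. Farmer and Rhoades \cite{FR} showed that differentiation evens out the spacings for a class of entire functions. Pemantle and Subramanian \cite{PS} proved convergence to a lattice starting from Poisson zeros. See also \cite{KT} for the periodic setting and \cite{COR} for an approach by finite free probability.

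\subsection{Rotationally invariant case}
Let $\Psi$ be the distribution function of the moduli of the initial roots. O'Rourke and Steinerberger \cite{OS} and Hoskins and Kabluchko \cite{HK} predicted that the $D$-th smallest root of the $k$-th derivative has modulus close to
\begin{equation}\label{transport}
\frac{D}{k+D}\,\Psi^{-1}\Big(\frac{k+D}{n}\Big).
\end{equation}
So the layer that starts at radius $\Psi^{-1}(t)$ reaches the origin at time $t$. This law is now proved for independent coefficients \cite{FY,HK,HHJK}, for independent roots \cite{OR,Ja}, and for roots evenly spaced on concentric circles \cite{GNV,NV,HP}. For the related heat flow, Hall and Vu \cite{HV} proved that the macroscopic law does not depend on the local arrangement when the initial Cauchy transform is Lipschitz. These theorems describe the empirical measure and not the local pattern. For independent roots, a description of that pattern is asked for in \cite[Open Problem 1.12]{Ja}.

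\subsection{Multiplicative chaos}
Our limits involve a white noise whose variance is a Gaussian multiplicative chaos \cite{Ka,RV}. Such objects are known from complex chaos \cite{LRV,La} and from the coefficients of holomorphic chaos \cite{NPS,NPSV}. Harper \cite{Ha} used the degeneracy of critical chaos to show that a random sum can be much smaller than its $L^2$ norm. A different transition between crystalline and liquid roots, for polynomials with independent coefficients, appears in \cite{KKM}.

\subsection{Perturbed lattice case}
Let $u(\rho)$ be a radial probability density on the unit disk, Lipschitz and positive on $[0,1]$. Put $\psi(\rho)=2\pi\rho u(\rho)$ and $\Psi(\rho)=\int_0^\rho\psi$. For $n=m^2$ let $\rho_j=\Psi^{-1}(j/m)$ and
$$\Lambda=\{\rho_je^{2\pi il/m}:1\le j,l\le m\},\qquad L_n(z)=\prod_{j=1}^m(z^m-\rho_j^m).$$
We call the $m$ points of modulus $\rho_j$ a \emph{ring}. This is the lattice of \cite{Ga} for a radial density: its cells have sides close to $1/(\sqrt n\,\psi)$ and $\psi/(\sqrt n\,u)$. The nonzero roots of every derivative of $L_n$ again form rings \cite[Lemma 3.1]{GNV}. We perturb $L_n$ into
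$$P_n(z)=\prod_{\lambda\in\Lambda}\Big(z-\lambda-\frac{\eps\,\xi_\lambda}{\sqrt n}\Big).$$
The $\xi_\lambda$ are independent, not necessarily with the same law, and for some constant $\xi_*$
$$|\xi_\lambda|\le\xi_*,\qquad \E\xi_\lambda=\E\xi_\lambda^2=0,\qquad \E|\xi_\lambda|^2=1 .$$
Throughout, $\eps=\eps_n>0$ tends to a finite limit $\eps_\infty\ge0$, and the order $k$ of the derivative satisfies $k/n\to t\in(0,1)$. We set
$$r=\Psi^{-1}(t),\qquad s=\pi\eps_\infty^2u(r).$$

To observe the roots, choose an integer $D=D_n$ and any point $z_n$ whose modulus is \eqref{transport}. The \emph{window} at $z_n$ is described by $z=z_ne^{\zeta/\sqrt D}$, with $\zeta$ in a compact set. Put
$$K=k+D,\qquad J=\lfloor K/m\rfloor,\qquad \Delta=\operatorname{dist}(K,m\Z),\qquad \Gamma_n=\frac{\Delta^2}{2(D+\Delta)} .$$
The window is \emph{non-resonant} if
$$D\to\infty\quad\text{and}\quad\Delta/\sqrt D\to\infty .$$
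Then $\Gamma_n\to\infty$ and $1/n\ll|z_n|\ll1$. Conversely, if $1\ll D\ll n$, the condition excludes only a vanishing proportion of the residues of $k$ modulo $m$.

The analysis rests on four ideas.
\begin{enumerate}
\item We write $P_n^{(k)}$ as a Cauchy integral over one circle, of radius close to $r$. On that circle $L_n$ has gaps in its spectrum. Its contribution is therefore exponentially small, and a tiny noise can dominate it.
\item We separate a near field from a far field, as in \cite{St,Ga}, but we do so for the fluctuations. The roots close to the circle produce a white noise.
\item The other roots multiply this noise by the exponential of a logarithmically correlated field. This is the source of the chaos.
\item A moment of order slightly above $2$, available for every $s<1/2$, gives a central limit theorem conditionally on the far field.
\end{enumerate}

The limit is the entire function
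\begin{equation}\label{Gs}
\cG_s(\zeta)=\int_\R e^{-i\zeta x-x^2/2}\,W(dx).
\end{equation}
Here $W$ is a complex white noise whose variance measure is a chaos $\mu_s$ of parameter $\gamma^2=4s$, constructed in Section 2. The zeros of $\cG_0$ are those of the Gaussian entire function $\sum_jN_j(\zeta/\sqrt2)^j/\sqrt{j!}$. Throughout, $N,N_j$ are independent standard complex Gaussian variables, and zero sets converge as counting measures in the vague topology.

\begin{theorem}[Melting]\label{melt}
Consider a non-resonant window, and assume that
$$s<\frac12,\qquad \limsup\frac{\log(1/\eps)}{\Gamma_n}<1 .$$
Then the zeros of $\zeta\mapsto P_n^{(k)}(z_ne^{\zeta/\sqrt D})$ converge in law to the zeros of $\cG_s$.
\end{theorem}

The second condition holds automatically when $s>0$. The limit retains nothing of the shape of the cells or of the laws of the $\xi_\lambda$. It does retain $s$: different values give mutually singular laws (Proposition \ref{props}). The next theorem shows that the constant $1$ is sharp.

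\begin{theorem}[Persistence]\label{solid}
Consider a non-resonant window, and assume that
$$\frac Dm\to\infty,\qquad\liminf\frac{\log(1/\eps)}{\Gamma_n}>1 .$$
Let $B_-$ and $B_+$ be the terms of $L_n^{(k)}$ of degrees $mJ-k$ and $m(J+1)-k$. There are random constants $A_n\neq0$ such that
$$\frac{|A_nP_n^{(k)}-B_--B_+|}{|B_-|+|B_+|}\longrightarrow0$$
in probability, uniformly on the window.
\end{theorem}

The nonzero roots of $B_-+B_+$ form one ring. By Rouch\'e's theorem, the roots of $P_n^{(k)}$ in the window then agree with those of this ring, up to a vanishing fraction of their spacing.

At the origin the limit involves a chaos $M$ on the circle $\T=\R/2\pi\Z$. It also has parameter $\gamma^2=4s$ and is defined in Section 2.

\begin{theorem}[The origin]\label{origin}
Assume that $\Delta=\operatorname{dist}(k,m\Z)\to\infty$.

\noindent{\rm(a)} If $s<1/2$ and $\log(1/\eps)=O(\Delta)$, the zeros of $P_n^{(k)}(r\zeta/k)$ converge in law to those of $\int_\T\exp(\zeta e^{-i\theta})\,W(d\theta)$, where the white noise $W$ has variance measure $M$. For $s=0$ these are the zeros of $\sum_jN_j\zeta^j/j!$.

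\noindent{\rm(b)} If $\eps$ is constant and $\liminf\Delta/m>0$, then for every $s>0$
$$\frac{P_n^{(k)}(0)}{(\E|P_n^{(k)}(0)|^2)^{1/2}}\longrightarrow\sqrt{\frac{M(\T)}{2\pi}}\;N\quad\text{in law},$$
with $N$ independent of $M$. The limit is almost surely nonzero if $s<1/2$, and it is zero if $s\ge1/2$.
\end{theorem}

To obtain a real polynomial $P_n^\R$, keep the $\xi_\lambda$ with $\im\lambda>0$, put $\xi_{\bar\lambda}=\overline{\xi_\lambda}$, and leave the real points of $\Lambda$ in place.

\begin{corollary}\label{real}
Let $\eps$ be constant and $s<1/2$. Consider a non-resonant window such that $D/\log n\to\infty$ and $\arg z_n$ has a limit in $(0,\pi)$. Then the conclusion of Theorem \ref{melt} holds for $P_n^\R$.
\end{corollary}

Section 2 constructs the limits and gives examples. Section 3 collects lattice sums and moment bounds. Section 4 treats the near field. Section 5 treats the far field and proves convergence to the white noise. Section 6 deduces the statements above. The conclusion lists the cases that remain open.

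\section{Generalities and examples}

\subsection{Generalities}
We use the following standard facts, from \cite{Ka} and \cite[Sections 2 and 4]{RV}. Let $(X_H)$ be continuous centered stationary Gaussian fields on $\R$ or $\T$, with independent increments in the integer $H$. Suppose that their covariances are $-\gamma^2\log(|x-x'|+1/H)+O(1)$ for $|x-x'|\le1$. Then the measures
$$M_H(dx)=\frac{e^{X_H(x)}}{\E e^{X_H(x)}}\,dx$$
converge almost surely to a measure $M$. If $\gamma^2\ge2$, then $M=0$. If $\gamma^2<2$, then $\E M(dx)=dx$, the mass of every interval has finite negative moments, and $M$ is almost surely atomless and of dimension $1-\gamma^2/2$.

We need two such families, both with $\gamma^2=4s$. On $\R$ we take
\begin{equation}\label{covR}
\E X_H(x)X_H(0)=2s\log\frac{4+x^2}{4H^{-2}+x^2}.
\end{equation}
On $\T$ we take, for $H\ge2$ and with $\rho\in[0,1]$,
\begin{equation}\label{covT}
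\E X_H(\theta)X_H(0)=2\eps_\infty^2\re\int_{|\rho/r-1|>1/H}\frac{\operatorname{sgn}(\rho-r)\,\psi(\rho)\,d\rho}{\rho^2-r^2e^{i\theta}} .
\end{equation}
These fields are real parts of Cauchy transforms of a planar white noise restricted to increasing regions; see Lemma \ref{far}. The logarithmic form of \eqref{covT} follows by writing the denominator as $r^2(2v-i\theta)+O(v^2+\theta^2)$, with $\rho=r(1+v)$.

On $\R$ we also need the large scales. Let $Y$ be a centered Gaussian process, independent of $M$, with
$$Y(0)=0,\qquad\E(Y(x)-Y(x'))^2=4s\log\big(1+(x-x')^2/4\big),$$
and put $\mu_s=e^YM$. A white noise with variance measure $\mu$ is a linear map $g\mapsto\int g\,dW$ whose values are, conditionally on $\mu$, circular complex Gaussian variables of variance $\int|g|^2d\mu$. Since $\E\mu_s(dx)=(1+x^2/4)^{2s}dx$, formula \eqref{Gs} defines an entire function, which is not identically zero.

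\begin{proposition}\label{props}
For $0\le s<1/2$, the zero set of $\cG_s$ is stationary in the plane and has intensity $1/(2\pi)$. Different values of $s$ give mutually singular laws.
\end{proposition}

\begin{proof}
Given $\mu_s$, the covariance of $\cG_s$ is $\int e^{-i(\zeta-\overline{\zeta'})x-x^2}d\mu_s$, which is invariant under real translations. A translation by $iy$ multiplies $\cG_s$ by a function without zeros and translates $\mu_s$ by $y$. The translated measure is $e^{Y(y)}$ times a copy of $\mu_s$. This proves stationarity.

By the Edelman--Kostlan formula \cite[Section 2.4]{HKPV}, the conditional intensity at height $\im\zeta=y$ is
\begin{equation}\label{stripes}
\frac1{4\pi}\frac{d^2}{dy^2}\log\int e^{2xy-x^2}\mu_s(dx).
\end{equation}
By the same translation property, the logarithm has mean $y^2$ plus a finite constant. This gives the intensity.

By \cite[Theorem 1]{Fe}, when a Gaussian analytic function is stationary under real translations and has an atomless spectral measure, the horizontal averages of its zeros converge almost surely to their intensity. So the zeros of $\cG_s$ determine the function \eqref{stripes}. They therefore determine $\mu_s$ up to a factor $e^{ax+b}$, and hence its dimension $1-2s$.
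\end{proof}

\subsection{Examples}
1. For the uniform density on the disk, $r=\sqrt t$ and $s=\eps_\infty^2$. Theorem \ref{melt} applies at every time $t$ to every constant $\eps<1/\sqrt2$.

2. If $m\ll D\ll n$, then $\Gamma_n\sim(\Delta/m)^2\,r/(2t|z_n|)$. The rings of $L_n^{(k)}$ lie where $\Delta\sim m/2$, by \eqref{twoterms} below. Take $\eps=n^{-A}$ with any $A>0$. By Theorems \ref{melt} and \ref{solid}, the rings change from solid to molten at the radius
$$|z|\sim\frac{r}{8tA\log n}.$$

3. For $s>0$ the measure $\mu_s$ is singular and atomless, so the function \eqref{stripes} is not constant. The real direction for $\zeta$ is the radial direction for $z$. The molten roots thus show stripes of varying density, parallel to their motion.

\section{Lattice sums and useful formulas}

\subsection{Notation}
We treat windows and the origin together. In a window, put $\delta=D^{-1/2}$, $\X=\R$ and $\theta_n=\arg z_n$. At the origin, put $K=k$, $\delta=1$, $\X=\T$ and $\theta_n=0$. In both cases $K/n\to t$ and $\delta\Delta\to\infty$. The letters $c,C$ denote positive constants independent of $n$ and of the scales $d,\eta,\eta',\ell$ below, and $n$ is assumed large.

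Let $R=(\rho_J+\rho_{J+1})/2$ and $s_n=\pi\eps^2u(R)$, so that $R\to r$ and $s_n\to s$. A function of $w$ is viewed as a function of $\theta$ through $w=Re^{i(\theta_n+\theta)}$. Integrals are taken in $d\theta$. We write $\|g\|$ for the $L^2$ norm of a function, and $\|V\|_p=(\E|V|^p)^{1/p}$ for a random variable.

The gaps $\rho_{j+1}-\rho_j$ are at least $c/m$, and near $R$ they are at most $C/m$. Define
$$F=\frac{L_n(w)\,(R/w)^K}{R^{mJ}\prod_{j>J}\rho_j^m}=\pm\Big(\frac wR\Big)^{mJ-K}\prod_{j\le J}\Big(1-\frac{\rho_j^m}{w^m}\Big)\prod_{j>J}\Big(1-\frac{w^m}{\rho_j^m}\Big).$$
The ratios in the products decay geometrically in $|j-J|$, so $\sum_q|\hat F(q)|\le C$. The frequencies of $F$ belong to $m\Z-K$ and thus have modulus at least $\Delta$. Hence $F$ has a periodic primitive $F_1$, and
\begin{equation}\label{gap}
\|F\|_\infty\le C,\qquad \|F_1\|_\infty\le C/\Delta .
\end{equation}

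Put $d_\lambda=\min(1,|\,|\lambda|/R-1|)$, and fix $d_0=c/m\le1/m$ smaller than every $d_\lambda$. Let
$$\Lambda(d,\eta)=\{\lambda:d<d_\lambda\le\eta\},\qquad\cU_d=\{w:|\,|w|/R-1|\le d/2\}.$$
The set $\Lambda(0,y)$ contains at most $Cmy$ rings. With $f_\lambda(w)=1/(m(\lambda-w))$, define
\begin{equation}\label{expansion}
\Pi_{d,\eta}=\prod_{\lambda\in\Lambda(d,\eta)}(1+\eps\xi_\lambda f_\lambda)=\sum_{T\subset\Lambda(d,\eta)}\eps^{|T|}\xi_Tf_T,
\end{equation}
where $\xi_T$ and $f_T$ are products over $T$. Empty products equal $1$. Then $P_n=L_n\Pi_{0,1}$. The $\xi_T$ are orthonormal, and $\E\xi_T\xi_{T'}=0$ unless $T=T'=\emptyset$.

If $h$ is holomorphic on $\cU_d$, Cauchy's formula expresses $d\cdot h'(\theta)$ as an average, with bounded weights, of the values $h(we^\tau)$ for $|\tau|=d/4$. So upper bounds for $h$ on the circles of $\cU_d$ pass to $d\cdot h'$ on $|w|=R$. We refer to this as \emph{Cauchy's estimate}.

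\subsection{Lattice sums}
\begin{lemma}\label{sums}
Let $d_0\le d\le\eta\le1$, $w,w'\in\cU_d$ and $\ell>0$. With sums over $\Lambda(d,\eta)$,
\begin{enumerate}
\item[(i)] $\sum|f_\lambda(w)|^2=2\pi u(R)\log(\eta/d)+O(1)$;
\item[(ii)] $\sum|f_\lambda(w)|^3\le C/(md)$ and $\sum|f_\lambda(w)-f_\lambda(w')|^2\le C|w-w'|^2/d^2$;
\item[(iii)] $\sum_{|\lambda-w|\ge\ell}|f_\lambda(w)|^2\le C\eta/\ell$;
\item[(iv)] $\sum|f_\lambda(w)f_\lambda(w')|\le C(\eta/|w-w'|)^{1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $|\lambda-w|\asymp d_\lambda+|\arg(\lambda/w)|$. A ring with $d_\lambda=y$ therefore contributes at most $Cmy^{1-a}$ to $\sum|\lambda-w|^{-a}$ for $a=2,3,4$, and at most $C/(m\ell)$ to the sum in (iii). Summing over rings gives (ii) and (iii).

In (iv), every $\lambda$ is at distance at least $\ell=|w-w'|/2$ from $w$ or from $w'$. By the Cauchy--Schwarz inequality a ring contributes at most $C/(m\sqrt{y\ell})$, and we sum again.

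For (i), the Fourier series of the Poisson kernel shows that the ring of radius $\rho$ contributes
$$\frac{1+O(e^{-cmy})}{m\,|\rho^2-|w|^2|}=\frac1m\Big(\frac1{2R|\rho-R|}+O\Big(1+\frac d{y^2}\Big)\Big).$$
The error terms sum to $O(1)$. Since $\Psi(\rho_j)=j/m$, replacing the main sum by an integral against $\psi\,d\rho$ costs $O(1/(md))$. As $\psi$ is Lipschitz, this integral is $(\psi(R)/R)\log(\eta/d)+O(1)$.
\end{proof}

\subsection{Moments}
For fixed real $p_1,p_2$ and small complex $x_1,x_2$, Taylor's formula and the assumptions on $\xi_\lambda$ give
\begin{equation}\label{taylor}
\E|1+\xi_\lambda x_1|^{p_1}|1+\xi_\lambda x_2|^{p_2}\le\exp\Big(\tfrac14|p_1x_1+p_2x_2|^2+C|x_1|^3+C|x_2|^3\Big).
\end{equation}
If $p_1,p_2\ge0$, this extends to bounded $x_1,x_2$ by increasing $C$. Also $\E|1+\xi_\lambda x|^2=1+|x|^2$. In the setting of Lemma \ref{sums} we obtain, for fixed $p>0$,
\begin{gather}
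\E|\Pi_{d,\eta}(w)|^p\le C(\eta/d)^{s_np^2/2},\qquad\E|\Pi_{d,\eta}(w)|^2\asymp(\eta/d)^{2s_n},\label{one}\\
\E|\Pi_{d,\eta}(w)\Pi_{d,\eta}(w')|^2\le C(\eta/d)^{4s_n}\quad\text{if }|w-w'|\ge c\eta\text{ or }\eta\le2d.\label{two}
\end{gather}

When $s<1/2$ we fix $p\in(2,3]$ with $ps<1$, put $\alpha=p/2-1$, and fix $0<\beta<\alpha(1-ps)$. The next lemma uses the size-biasing argument familiar from multiplicative cascades \cite{KP}.

\begin{lemma}\label{mass}
Let $s<1/2$ and $d_0\le d\le\eta\le1$. For an arc $\mathcal I$ of angular length $\ell\le\eta$ on any circle of $\cU_d$ centered at $0$,
$$\E\Big(\int_{\mathcal I}|\Pi_{d,\eta}|^2\Big)^{p/2}\le C\eta^{p/2}(\eta/d)^{s_np}(\ell/\eta)^{1+\beta}.$$
\end{lemma}

\begin{proof}
If $\ell<d$, use Minkowski's inequality and \eqref{one}, together with
$$(\eta/d)^{s_np^2/2}\le(\eta/d)^{s_np}(\eta/\ell)^{\alpha s_np}.$$
Otherwise write the left side as
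$$\int_{\mathcal I}\E\Big[|\Pi_{d,\eta}(\theta)|^2\Big(\int_{\mathcal I}|\Pi_{d,\eta}|^2\Big)^\alpha\Big]d\theta .$$
For $y=2^{-i}\ell\ge d$, let $\mathcal I_y=\{\theta':y/2<|\theta'-\theta|\le y\}$, dropping the lower bound for the smallest $y$. Since $\alpha\le1$, it suffices to replace the inner arc by each $\mathcal I_y$ and to sum.

Factor $\Pi_{d,\eta}=\Pi_{d,y}\Pi_{y,\eta}$, and let $V=\E|\Pi_{d,y}(\theta)|^2\asymp(y/d)^{2s_n}$. Condition on $\Pi_{y,\eta}$ and apply Jensen's inequality under the probability with density $|\Pi_{d,y}(\theta)|^2/V$. By \eqref{two}, the expectation for $\mathcal I_y$ is at most
$$CV^{1+\alpha}\,\E\Big[|\Pi_{y,\eta}(\theta)|^2\Big(\int_{\mathcal I_y}|\Pi_{y,\eta}|^2\Big)^\alpha\Big].$$
By H\"older's inequality and \eqref{one}, this is at most
$$C(y/d)^{s_np}\,y^\alpha(\eta/y)^{s_np^2/2}=C(\eta/d)^{s_np}\,\eta^\alpha(y/\eta)^{\alpha(1-s_np)}.$$
Sum over $y\le\ell$ and integrate over $\mathcal I$.
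\end{proof}

\section{The near field}

In this section and the next we assume that $s<1/2$ or that $\liminf\Delta/m>0$. For $1/\Delta\le\eta\le1$ and $g\in C^1(\T)$, put
$$I_\eta(g)=\int F\,(\Pi_{0,\eta}-1)\,g,\qquad\sigma_\eta=\eps\,\Delta^{-1/2}(\eta\Delta)^{s_n}.$$
We show that $I_\eta$ has the size and the covariance of a multiple of $\sigma_\eta$ times a white noise.

\subsection{Upper bounds}
Consider a ring of $\Lambda(d,1)$, with $d\ge d_0$, and a circle of $\cU_d$ centered at $0$. On this circle $f_\lambda$ is a geometric series in $w/\lambda$ or in $\lambda/w$, with first term $O(1/m)$ and ratio of modulus at most $e^{-c/m}$. Apply Parseval's identity on $\Z/m\Z$, then the Cauchy--Schwarz inequality in each residue class. This gives
\begin{equation}\label{bessel}
\sum_{\lambda\in\text{ring}}\Big|\int f_\lambda g\Big|^2\le\frac Cm\|g\|^2 .
\end{equation}

\begin{lemma}\label{shell}
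Let $d_0\le d<d'\le\min(2d,1)$. For deterministic $g\in L^2(\T)$,
$$\Big\|\int(\Pi_{d,d'}-1)g\Big\|_4+d\,\Big\|\int\Pi_{d,d'}'\,g\Big\|_4\le C\eps\sqrt d\,\|g\| .$$
\end{lemma}

\begin{proof}
Expanding the fourth power gives $\E|a+b\xi_\lambda|^4\le(|a|^2+4\xi_*^2|b|^2)^2$. By induction and Minkowski's inequality we get Bonami's inequality \cite{Bo} in the form
$$\Big\|\sum_Tc_T\xi_T\Big\|_4^2\le\sum_T(2\xi_*)^{2|T|}|c_T|^2 .$$
The set $\Lambda(d,d')$ has at most $Cmd$ rings, and $\sum|f_\lambda|^2\le C$ on it. By \eqref{bessel}, for $j\ge1$,
$$\sum_{|T|=j}\Big|\int f_Tg\Big|^2\le Cd\sum_{|T|=j-1}\|f_Tg\|^2\le\frac{C^j}{(j-1)!}\,d\,\|g\|^2 .$$
With \eqref{expansion} this bounds the first term, on every circle of $\cU_d$. Cauchy's estimate bounds the second.
\end{proof}

\begin{proposition}\label{upper}
For $1/\Delta\le\eta'\le\eta\le1$,
\begin{align}
\|I_\eta(g)\|_2&\le C\sigma_\eta\big(\|g\|+\sqrt{\eta/\Delta}\,\|g'\|\big),\label{U2}\\
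\Big\|\int F(\Pi_{\eta',\eta}-1)g\Big\|_2&\le C\sigma_\eta\big((\eta'\Delta)^{-1/2}\|g\|+\sqrt{\eta/\Delta}\,\|g'\|\big).\label{tail}
\end{align}
If $s<1/2$ and $g$ is supported in an arc of length $\ell\le\eta$, then
\begin{equation}\label{Up}
\|I_\eta(g)\|_p\le C\sigma_\eta\sqrt\eta\,(\ell/\eta)^{(1+\beta)/p}\big(\|g\|_\infty+\sqrt{\eta/\Delta}\,\|g'\|_\infty\big).
\end{equation}
\end{proposition}

\begin{proof}
Let $d$ run over the numbers $2^id_0<\eta$, and put $d'=\min(2d,\eta)$. By telescoping, $I_\eta(g)=\sum_dS_d$, where
$$S_d=\int F\,G\,(\Pi_{d,d'}-1),\qquad G=g\,\Pi_{d',\eta}.$$
Integration by parts also gives
$$S_d=-\int F_1G'(\Pi_{d,d'}-1)-\int F_1G\,\Pi_{d,d'}' .$$
Condition on $G$, and apply Lemma \ref{shell} and \eqref{gap} to both expressions. The conditional $L^4$ norm of $S_d$ is at most
$$C\eps\sqrt d\,\min\Big(\|G\|,\ \frac{\|G\|}{d\Delta}+\frac{\|G'\|}\Delta\Big).$$
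For $q=2$ write $[g]=\|g\|$, and for $q=p$ write $[g]=\sqrt\eta\,(\ell/\eta)^{(1+\beta)/p}\|g\|_\infty$. Use \eqref{one} in the first case and Lemma \ref{mass} in the second, with Cauchy's estimate for $\Pi_{d',\eta}'$. We get
$$\|S_d\|_q\le C\eps\sqrt d\,(\eta/d)^{s_n}\min\Big([g],\ \frac{[g]}{d\Delta}+\frac{[g']}\Delta\Big).$$
The terms with $d<1/\Delta$ sum to at most $C\sigma_\eta[g]$. Indeed their bounds increase geometrically if $s<1/2$, and their number is bounded if $\liminf\Delta/m>0$. For $d\ge1/\Delta$,
$$\|S_d\|_q\le C\sigma_\eta\big((d\Delta)^{-1/2}[g]+\sqrt{d/\Delta}\,[g']\big).$$
Summing gives \eqref{U2} and \eqref{Up}. Starting from $d=\eta'$ gives \eqref{tail}.
\end{proof}

\subsection{Localisation}
We now pass to the variable $x=\theta/\delta$. For $g\in C_c^1(\X)$ put $g_\delta(\theta)=g(\theta/\delta)$. For a fixed integer $H\ge1$ define
$$W_n^H(g)=\frac{I_{\delta/H}(g_\delta)}{\sigma_\delta\sqrt\delta},\qquad W_n=W_n^1 .$$
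By \eqref{U2}, with norms and derivatives taken in $x$,
\begin{equation}\label{W2}
\|W_n^H(g)\|_2\le C\big(\|g\|+(\delta\Delta)^{-1/2}\|g'\|\big).
\end{equation}
The same bound holds for $g$ of period $2\pi/\delta$, with norms over one period.

\begin{lemma}\label{loc}
Let $g\in C_c^\infty(\X)$, let $U$ be a bounded neighbourhood of its support, and let $1/\Delta\le\eta'\le\delta/H$. Let $\Sigma$ be the set of $\lambda\in\Lambda(0,\eta')$ with argument in $\theta_n+\delta U$. Expand $W_n^H(g)$ in the $\xi_T$, and let $W^{\rm loc}$ be the sum of the terms with $\emptyset\ne T\cap\Lambda(0,\eta')\subset\Sigma$. Then
$$\|W_n^H(g)-W^{\rm loc}\|_2^2\le C_{g,U}\Big(\frac1{\eta'\Delta}+\frac{\eta'}\delta\Big).$$
\end{lemma}

\begin{proof}
The terms with $T\cap\Lambda(0,\eta')=\emptyset$ are bounded by \eqref{tail}. Every other omitted term contains some $\lambda\in\Lambda(0,\eta')\setminus\Sigma$. By orthogonality, the terms of $I_{\delta/H}(g_\delta)$ containing a given $\lambda$ have total squared norm at most
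$$\eps^2\|I_{\delta/H}(f_\lambda g_\delta)\|_2^2+\eps^2\Big|\int Ff_\lambda g_\delta\Big|^2 .$$
Fix $w_1$ in the support of $g_\delta$. On this support, $|\lambda-w|\asymp|\lambda-w_1|\ge c\delta$, so $|f_\lambda|+\delta|f_\lambda'|\le C|f_\lambda(w_1)|$. By \eqref{U2} and an integration by parts, the last display is at most
$$C(\sigma_\delta^2\delta+\eps^2\Delta^{-2})|f_\lambda(w_1)|^2\le C\sigma_\delta^2\delta\,|f_\lambda(w_1)|^2 .$$
Sum over $\lambda$ using Lemma \ref{sums}(iii).
\end{proof}

\subsection{The covariance}
\begin{proposition}\label{cov}
Every subsequence has a further subsequence along which, for every $H$,
$$\E|W_n^H(g)|^2=\kappa_H^2\|g\|^2+o(1)\big(\|g\|^2+\|g'\|^2\big).$$
Here the $\kappa_H$ are constants, $\kappa_1>0$, and the $o(1)$ is uniform over $C^1$ functions supported in a given compact set.
\end{proposition}

\begin{proof}
By \eqref{W2} and a diagonal argument, we may assume that for each $H$ the covariance forms converge on $C_c^\infty(\X)$. The limit is given by a bounded nonnegative operator on $L^2(\X)$.

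Suppose that $g_1,g_2$ have disjoint supports. Apply Lemma \ref{loc} with disjoint neighbourhoods and $\eta'=\sqrt{\delta/\Delta}$. The two localised variables are orthogonal, and the errors tend to $0$. So the operator commutes with multiplication by indicators of intervals, and it is a multiplication operator.

Rotation by $2\pi/m$ multiplies $F$ by a phase and permutes the $f_\lambda$ up to a phase. The covariance of $W_n^H$ is therefore invariant under translation by $2\pi/(m\delta)$, which tends to $0$. Hence the operator commutes with all translations, and it is a scalar $\kappa_H^2$. Uniformity follows from \eqref{W2}, because a bounded subset of the Sobolev space $H^1$ with a common compact support is precompact in $L^2$.

It remains to prove that $\kappa_1>0$. Choose $C_0$ so that $S=\Lambda(0,C_0/\Delta)$ contains at least $m/\Delta$ rings on each side of $|w|=R$. Put $\mathcal TG=(\int Ff_\lambda G)_{\lambda\in S}$. By \eqref{bessel}, its Euclidean norm satisfies $|\mathcal TG|^2\le C\|G\|^2/\Delta$. We claim that
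\begin{equation}\label{lower}
|\mathcal TG|^2\ge c\|G\|^2/\Delta\quad\text{if $G$ has only frequencies }|q|<\Delta/2 .
\end{equation}
For such a frequency, $K-q=mJ+a$ with $0<a<m$ and $\min(a,m-a)\le2\Delta$. For $|\lambda|=\rho_j$,
$$L_n(w)f_\lambda(w)=-\frac1m\prod_{i\ne j}(w^m-\rho_i^m)\sum_{b=0}^{m-1}w^b\lambda^{m-1-b}.$$
The integral $\int Ff_\lambda e^{iq\theta}$ extracts the coefficient of $w^{mJ+a}$. On a ring it is proportional to $\lambda^{m-1-a}$, so the vectors $\mathcal Te^{iq\theta}$ are orthogonal. The product contributes an elementary symmetric function of the positive numbers $\rho_i^m$, which is at least any one of its terms. This gives
$$\Big|\int Ff_\lambda e^{iq\theta}\Big|\ge\frac cm\Big(\frac R{\rho_j}\Big)^{a}\ \ (j>J),\qquad\Big|\int Ff_\lambda e^{iq\theta}\Big|\ge\frac cm\Big(\frac{\rho_j}R\Big)^{m-a}\ \ (j\le J).$$
On one side of the circle these bounds are at least $c/m$ for all points of $S$. There are at least $m^2/\Delta$ such points, which proves \eqref{lower}.

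Now fix $g\ne0$ and a large constant $A\ge C_0$, and let $G=g_\delta\Pi_{A/\Delta,\delta}$. Keep only the sets $T$ that meet $\Lambda(0,A/\Delta)$ in a single point, belonging to $S$. Then
$$\|I_\delta(g_\delta)\|_2^2\ge\eps^2\,\E|\mathcal TG|^2 .$$
By \eqref{one} and Cauchy's estimate, for large $n$,
$$\E\|G\|^2\asymp(\delta\Delta/A)^{2s_n}\delta\|g\|^2,\qquad\E\|G'\|^2\le C(\Delta/A)^2\,\E\|G\|^2 .$$
So the frequencies $|q|\ge\Delta/2$ carry at most a fraction $C/A^2$ of $\E\|G\|^2$. For $A$ large, \eqref{lower} and the upper bound on $\mathcal T$ give $\E|\mathcal TG|^2\ge c\,\E\|G\|^2/\Delta$. Thus $\E|W_n(g)|^2\ge c\|g\|^2$.
\end{proof}

From now on we work along such a subsequence and write $\kappa=\kappa_1$. This suffices, since the limits in Section 1 do not involve $\kappa$.

\section{The far field and the white noise}

\subsection{Gaussian fluctuations of the far field}
Put $\Pi^H(x)=\Pi_{\delta/H,\delta}(\delta x)$. In a window, put also $\Pi_*=\Pi_{\delta,1}/\Pi_{\delta,1}(w_0)$, where $w_0=Re^{i\theta_n}$. The factors of these products are uniformly close to $1$, because $m\delta\to\infty$.

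\begin{lemma}\label{far}
{\rm(a)} For $H\ge2$, $|\Pi^H|^2$ converges in law to $e^{X_H}$, locally uniformly on $\X$.

\noindent{\rm(b)} In a window, $\Pi_*(\delta x)$ converges in law in $C^1_{\rm loc}(\R)$ to a function whose squared modulus is $e^{Y}$. For $j=0,1$ and $|\theta|\le\pi$,
\begin{equation}\label{farbound}
\E|\delta^j\partial_\theta^j\Pi_*|^2+\eps^{-1}\E|\delta^j\partial_\theta^j(\Pi_*-1)|\le C(1+|\theta|/\delta)^C .
\end{equation}
\end{lemma}

\begin{proof}
Let $w\in\cU_\delta$ have argument $\theta_n+\theta$. Split $\Lambda(\delta,1)$ at $d_\lambda=\min(1,\delta+|\theta|)$. Lemma \ref{sums}(i) and (ii) give
$$\sum|f_\lambda(w)-f_\lambda(w_0)|^2\le C\log(2+|\theta|/\delta).$$
By \eqref{taylor} with $(p_1,p_2)=(2,-2)$, we get $\E|\Pi_*(w)|^2\le C(1+|\theta|/\delta)^C$. Next, $\log\Pi_*(w)$ is a sum of independent terms, with total mean $O(\eps^3)$ and variance at most $C\eps^2\log(2+|\theta|/\delta)$. Since $|\Pi_*-1|\le|\log\Pi_*|(1+|\Pi_*|)$, we obtain \eqref{farbound} for $j=0$, on all of $\cU_\delta$. Cauchy's estimate gives the case $j=1$.

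The functions in (a) and (b) are holomorphic in a fixed strip around $\X$, with locally bounded second moments. So they are tight, and it remains to identify their finite-dimensional limits. For either product,
$$\sum\log(1+\eps\xi_\lambda f_\lambda)=\eps\sum\xi_\lambda f_\lambda-\frac{\eps^2}2\sum\xi_\lambda^2f_\lambda^2+O\Big(\sum|f_\lambda|^3\Big).$$
The last two terms tend to $0$ in $L^2$, because $\E\xi_\lambda^2=0$. Lindeberg's theorem applies to the first term, or in (b) to its increments. The limit $Z$ is a circular Gaussian field, and the squared modulus tends to $e^{2\re Z}$.

The covariances are Riemann sums. At the origin they tend to
$$\eps_\infty^2\int_{|\,|y|/r-1|>1/H}\frac{u(|y|)\,dA(y)}{(y-w)\overline{(y-w')}},$$
where $dA$ is area measure on the unit disk. Averaging over $\arg y$ gives \eqref{covT}. In a window, write $\lambda=w_0(1+i\delta y)$. The contribution of $\Lambda(v_1\delta,v_2\delta)$ tends to
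$$\frac s\pi\int_{v_1<|\im y|\le v_2}\frac{dA(y)}{(y-x)\overline{(y-x')}}=s\log\frac{4v_2^2+(x-x')^2}{4v_1^2+(x-x')^2}.$$
Here the distant parts of the rings are controlled by Lemma \ref{sums}(iii), and the integral is computed by residues. Taking $v_1=1/H$ and $v_2=1$ gives \eqref{covR}. For the increments, take $v_1=1$ and let $v_2\to\infty$, as Lemma \ref{sums}(ii) allows. This gives the law of $Y$.
\end{proof}

\subsection{The conditional variance}
Let $\cF_H$ be generated by the $\xi_\lambda$ with $\lambda\in\Lambda(\delta/H,\delta)$, and fix $g\in C_c^\infty(\X)$. By \eqref{tail},
\begin{equation}\label{split}
\|W_n(g)-W_n^H(\Pi^Hg)\|_2\to0 .
\end{equation}
Since $W_n^H$ is independent of $\cF_H$, Proposition \ref{cov} gives
$$V_n^H:=\E\big[|W_n^H(\Pi^Hg)|^2\,\big|\,\cF_H\big]=\kappa_H^2\|\Pi^Hg\|^2+o(1)\quad\text{in }L^1 .$$
The main term converges in law by Lemma \ref{far}(a), and it is uniformly integrable by \eqref{one}. Taking expectations and using \eqref{split}, we find $\kappa^2=\kappa_H^2\,\E e^{X_H(0)}$. Therefore
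\begin{equation}\label{condvar}
V_n^H\longrightarrow\kappa^2\int|g|^2dM_H\quad\text{in law}.
\end{equation}

\subsection{The central limit theorem}
\begin{proposition}\label{clt}
Let $s<1/2$. The variables $W_n(g)$, $g\in C_c^1(\X)$, converge jointly in law to $\kappa\int g\,dW$, where $W$ is a white noise with variance measure $M$.
\end{proposition}

\begin{proof}
By linearity and \eqref{W2}, it suffices to prove that for $g\in C_c^\infty(\X)$
\begin{equation}\label{charfn}
\E e^{i\re W_n(g)}\longrightarrow\E\exp\Big(-\frac{\kappa^2}4\int|g|^2dM\Big).
\end{equation}
Constants may now depend on $g$. Given a small $h>0$, choose at most $C/h$ smooth functions $g_j$, supported in disjoint closed intervals of length at most $h$, with $|g_j|\le|g|$ and $\|g-\sum g_j\|\le h$. Let $Q_j$ be the localised version of $W_n(g_j)$ from Lemma \ref{loc}, with $\eta'=\delta/H$ and disjoint neighbourhoods. Then
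\begin{equation}\label{blocks}
\limsup_n\Big\|W_n(g)-\sum_jQ_j\Big\|_2\le e(h,H):=Ch+C_hH^{-1/2}.
\end{equation}

Given $\cF_H$, the $Q_j$ depend on disjoint sets of variables, so they are independent. Also $\E[Q_j|\cF_H]=\E[Q_j^2|\cF_H]=0$. With $v_j=\E[|Q_j|^2|\cF_H]$, Taylor's formula gives
$$\big|\E[e^{i\re Q_j}|\cF_H]-e^{-v_j/4}\big|\le C\,\E[|Q_j|^p|\cF_H].$$
The variable $Q_j$ is the conditional expectation of $W_n(g_j)$ given $\cF_H$ and the variables of its sector $\Sigma$, minus the conditional expectation given $\cF_H$. So $\|Q_j\|_p\le2\|W_n(g_j)\|_p$, and \eqref{Up} gives $\limsup_n\E|Q_j|^p\le Ch^{1+\beta}$. Hence
$$\limsup_n\big|\E e^{i\re\sum Q_j}-\E e^{-\sum v_j/4}\big|\le Ch^\beta .$$

Finally, $\sum v_j$ is the conditional second moment of $\sum Q_j$. By \eqref{split} and \eqref{blocks}, $\limsup_n\E|\sum v_j-V_n^H|\le Ce(h,H)$ whenever $e(h,H)\le1$. With \eqref{condvar} we obtain
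$$\limsup_n\Big|\E e^{i\re W_n(g)}-\E\exp\Big(-\frac{\kappa^2}4\int|g|^2dM_H\Big)\Big|\le Ch^\beta+Ce(h,H).$$
Letting $H\to\infty$ and then $h\to0$ proves \eqref{charfn}.
\end{proof}

\section{Limits of the root sets}

\subsection{The Cauchy integral}
Consider a non-resonant window and put $a=|z_n|/R$. Since $|R-\Psi^{-1}(K/n)|\le C/m$, we have $a=(D/K)(1+O(1/m))\to0$. Define
$$\phi(\tau)=e^{-D\tau}\Big(\frac{1-a}{1-ae^\tau}\Big)^{k+1}=\sum_{q\ge-D}b_qe^{q\tau},\qquad b_q=\binom{K+q}{k}a^{D+q}(1-a)^{k+1},$$
and set $b_q=0$ for $q<-D$. Direct differentiation gives, for $|\tau|\le2$,
\begin{equation}\label{phi1}
(\log\phi)'(0)=O(D/m)=o(\sqrt D),\qquad(\log\phi)''(\tau)=(1+o(1))De^\tau .
\end{equation}
The series of $-\log(1-ae^\tau)$ has positive coefficients. Its first term gives
\begin{equation}\label{phi2}
|\phi(\tau-i\theta)|\le\phi(\tau)e^{-cD\theta^2}\qquad(\tau\in[-2,2],\ |\theta|\le4).
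\end{equation}
Put $\phi_\zeta(\theta)=\phi(\delta\zeta-i\theta)$. It follows that, locally uniformly in $\zeta$,
\begin{equation}\label{phi3}
\phi_\zeta(\delta x)\to e^{(\zeta-ix)^2/2}\ \text{ in }C^1_{\rm loc},\qquad|\phi_\zeta(\theta)|+\delta|\phi_\zeta'(\theta)|\le Ce^{-c\theta^2/\delta^2}\quad(|\theta|\le\pi).
\end{equation}

Cauchy's formula on $|w|=R$ reads
\begin{equation}\label{cauchy}
P_n^{(k)}(z)=\frac{k!}{2\pi}\int P_n(w)\,w^{-k}(1-z/w)^{-k-1}d\theta .
\end{equation}
So $P_n^{(k)}(z_ne^{\delta\zeta})$ is a nonzero deterministic constant times $\Pi_{\delta,1}(w_0)\,e^{\zeta\sqrt D}\,\Phi_n(\zeta)$, where
\begin{equation}\label{three}
\Phi_n(\zeta)=\int F\,\Pi_{0,\delta}\Pi_*\phi_\zeta=\int F\phi_\zeta+\int F(\Pi_*-1)\phi_\zeta+I_\delta(\Pi_*\phi_\zeta).
\end{equation}
We compare the three terms with
$$\omega_n=\sigma_\delta\sqrt\delta=\eps\,\delta\,(\delta\Delta)^{s_n-1/2}.$$
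Since $\Gamma_n\ge\delta\Delta/4$, we have $\omega_n=\eps\delta e^{o(\Gamma_n)}$. All three terms are holomorphic in $\zeta$. So moment bounds that are locally uniform in $\zeta$ also bound their suprema on compact sets.

\smallskip\noindent\emph{First term.} This is the contribution of $L_n^{(k)}$. It equals $\sum_{q\in m\Z-K}T_q$, with $T_q=2\pi\hat F(q)b_qe^{q\delta\zeta}$. By \eqref{phi2}, $b_q\le C\delta\,\phi(\tau)e^{-q\tau}$ for every $\tau\in[-1,1]$. Take $\tau=\pm\tau_0$ with the sign of $q$, where $\tau_0=\Delta/(D+\Delta)$. We have
$$D(e^{\tau_0}-1-\tau_0)\le\frac{D\tau_0^2}{2(1-\tau_0)}=\frac{\tau_0\Delta}2=\Gamma_n,$$
so \eqref{phi1} gives $\log\phi(\pm\tau_0)\le(1+o(1))\Gamma_n$. Also $\delta=o(\tau_0)$. Therefore, for $j=1,2$,
\begin{equation}\label{first}
\sum_{|q|\ge j\Delta}|T_q|\le\delta\,e^{-(2j-1-o(1))\Gamma_n}.
\end{equation}
For $j=1$ this sum contains all the $T_q$.

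\smallskip\noindent\emph{Second term.} Integrate by parts and use \eqref{gap}, \eqref{farbound} and \eqref{phi3}. The first absolute moment is at most $C\eps/\Delta=o(\omega_n)$.

\smallskip\noindent\emph{Third term.} It equals $\omega_nW_n(G_{n,\zeta})$, where $G_{n,\zeta}(x)=\Pi_*(\delta x)\phi_\zeta(\delta x)$ is independent of $W_n$. By \eqref{farbound} and \eqref{phi3},
\begin{equation}\label{Gbound}
\E\big(|G_{n,\zeta}(x)|^2+|G_{n,\zeta}'(x)|^2\big)\le Ce^{-cx^2}\qquad(|x|\le\pi/\delta).
\end{equation}
By \eqref{W2}, $W_n(G_{n,\zeta})$ has locally bounded second moments. It is therefore tight as a holomorphic function of $\zeta$.

\subsection{Proof of Theorem \ref{melt}}
By \eqref{first} and the assumption on $\eps$, the first term of \eqref{three} is $o(\omega_n)$, as is the second.

In the third term, \eqref{Gbound} and \eqref{W2} allow us to cut $G_{n,\zeta}$ off smoothly at a large value of $|x|$, with an error that is small uniformly in $n$. By Lemma \ref{far}(b) and Skorokhod's representation, we may assume that $\Pi_*(\delta x)$ converges almost surely in $C^1_{\rm loc}$ and is still independent of $W_n$. Condition on it, replace the test function by its limit using \eqref{W2}, and apply Proposition \ref{clt}. The finite-dimensional limits are conditionally Gaussian, with covariance
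$$\kappa^2\int e^{(\zeta-ix)^2/2}\,\overline{e^{(\zeta'-ix)^2/2}}\;e^{Y(x)}M(dx).$$
Thus $\Phi_n/\omega_n$ converges in law, locally uniformly, to $\kappa e^{\zeta^2/2}\cG_s(\zeta)$. This function is almost surely not identically zero. Hurwitz's theorem gives the convergence of the zeros. \qed

\subsection{Proof of Theorem \ref{solid}}
Here $\eps\le e^{-(1+c)\Gamma_n}$, so $s=0$. The second and third terms of \eqref{three} are $O(\eps\delta)$ in probability.

Let $q_-=mJ-K$ and $q_+=q_-+m$. The functions $e^{\zeta\sqrt D}T_{q_\pm}$ are the terms $B_\pm$, up to a common constant. The coefficients of $L_n$ are, up to sign, elementary symmetric functions of the positive numbers $\rho_j^m$. Keeping their largest terms gives $|\hat F(q_\pm)|\ge c$.

By \eqref{phi3}, $b_0\asymp\delta$. For $|q|\le m=o(D)$,
$$\log\frac{b_{q+1}}{b_q}=\log\frac{a(K+q+1)}{D+q+1}=-(1+o(1))\frac{q+1}D+O\Big(\frac1m\Big).$$
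Since $\delta|q_\pm|\to\infty$, it follows that
\begin{equation}\label{twoterms}
|T_{q_\pm}|=\delta\exp\Big(-(1+o(1))\frac{q_\pm^2}{2D}\Big).
\end{equation}
One of the numbers $|q_\pm|$ equals $\Delta$, and $\Gamma_n\sim\Delta^2/(2D)$. Hence
$$|T_{q_-}|+|T_{q_+}|\ge\delta e^{-(1+o(1))\Gamma_n}.$$
This dominates $\eps\delta$. It also dominates the sum of the other $T_q$, by \eqref{first} with $j=2$, since they have $|q|\ge m\ge2\Delta$. \qed

\subsection{Proof of Theorem \ref{origin}}
(a) By \eqref{cauchy}, $P_n^{(k)}(r\zeta/k)$ is a deterministic constant times
$$\int Fg_{n,\zeta}+\sigma_1W_n(g_{n,\zeta}),\qquad g_{n,\zeta}=\Big(1-\frac{r\zeta}{kw}\Big)^{-k-1}.$$
For every $A>1$, the function $g_{n,\zeta}$ is holomorphic and uniformly bounded on $|w|\ge R/A$ for large $n$. Since $F$ has no frequency $|q|<\Delta$, the first term is $O(A^{-\Delta})$. For $A$ large this is $o(\sigma_1)$, because $\log(1/\eps)=O(\Delta)$. Moreover $g_{n,\zeta}\to\exp(\zeta e^{-i\theta})$ in $C^1(\T)$. We conclude by \eqref{W2}, Proposition \ref{clt} and Hurwitz's theorem. For $s=0$ we have $M(d\theta)=d\theta$, so the Fourier coefficients of $W$ are independent Gaussian variables of equal variance.

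(b) Since $\int F=0$, $P_n^{(k)}(0)$ is a deterministic multiple of $W_n(1)$. By Proposition \ref{cov}, $\E|W_n(1)|^2\to2\pi\kappa^2>0$. If $s<1/2$, apply Proposition \ref{clt}. If $s\ge1/2$, then \eqref{split}, \eqref{condvar} and the conditional Chebyshev inequality give, for every $y>0$,
$$\limsup_n\mathbb P(|W_n(1)|>2y)\le\E\min\big(1,\kappa^2y^{-2}M_H(\T)\big).$$
The right side tends to $0$ as $H\to\infty$, since $\gamma^2=4s\ge2$. \qed

\subsection{Proof of Corollary \ref{real}}
Let $P_n$ have the same displacements as $P_n^\R$ for $\im\lambda>0$, and independent ones elsewhere. The quotient $Q=P_n^\R/P_n$ involves only the points with $\im\lambda\le0$. Fix $\varrho>0$ so that the disk $|w-w_0|\le2\varrho$ stays away from the real axis. On this disk the corresponding $f_\lambda$ are $O(1/m)$, so $\log Q$ is holomorphic with bounded second moment. Hence
$$\frac{Q(w)}{Q(w_0)}=1+\sum_{j\ge1}c_j\Big(\frac{w-w_0}\varrho\Big)^j,\qquad\text{with }\sup_j|c_j|\text{ tight}.$$
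Replacing $P_n$ by $P_n^\R$ inserts this factor in the integral defining $\Phi_n$.

Let $\chi(\theta)$ be a fixed smooth cutoff, equal to $1$ near $0$ and supported where $|w-w_0|\le\varrho/2$. On the circle, $P_n/L_n$, $P_n^\R/L_n$ and $1/\Pi_{\delta,1}(w_0)$ have first absolute moments at most $n^C$. This follows from \eqref{taylor}, after separating the two half-planes by the Cauchy--Schwarz inequality in the case of $P_n^\R$. So for both polynomials the part $1-\chi$ of the integral is $O(n^Ce^{-cD})=o(\omega_n)$ in probability.

The functions $g_j=\chi\cdot((w-w_0)/\varrho)^j$ satisfy $|g_j|+\delta|g_j'|\le Cj2^{-j}(\delta+|\theta|)$. By \eqref{U2}, \eqref{Gbound} and an integration by parts,
$$\E\Big|\int F\,\Pi_{0,\delta}\Pi_*\phi_\zeta\,g_j\Big|\le Cj2^{-j}\,\delta\,(\omega_n+1/\Delta).$$
Since $\eps$ is constant, $1/\Delta=o(\omega_n)$, and the sum over $j$ is $o(\omega_n)$. Thus $\Phi_n/\omega_n$ changes by a quantity that tends to $0$ in probability, locally uniformly in $\zeta$. \qed

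\section{Conclusion}

The polar lattice is preserved exactly by differentiation, but it is unstable as it approaches the origin. The rings of $L_n^{(k)}$ there result from a cancellation between two terms of relative size about $e^{-\Gamma_n}$. Noise on the initial roots fills the gaps between the terms of $L_n$, and determines the local pattern once it exceeds that size. For $s<1/2$ the pattern no longer depends on the aspect ratio of the cells, which is the local parameter of the model in \cite{Ga}. It depends only on the ratio of the mean square displacement to the area of a cell.

\subsection{Discussion and open directions}

- For $s\ge1/2$ we have proved that the $L^2$ normalisation degenerates at the origin, but we have not found the limit of the roots. By analogy with \cite{LRV}, we expect a critical chaos at $s=1/2$ and a purely atomic noise beyond it.

- Our theorems do not cover resonant windows, windows at a fixed distance from the origin, or windows on the real axis for real polynomials. The last case would describe the real roots created by melting.

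- Independent roots correspond formally to $s=\infty$. The stripes of Section 2 may be a weak form of the lines discussed in \cite[Open Problem 1.12]{Ja}, but we have no proof of a connection.

- It is natural to ask whether the functions $\cG_s$ also arise from dependent initial roots with a logarithmically correlated potential, such as a Coulomb gas at low temperature. Our proof uses independence throughout, through the expansion \eqref{expansion}.

\begin{thebibliography}{99}
\bibitem{Bo} A. Bonami, \'Etude des coefficients de Fourier des fonctions de $L^p(G)$, Ann. Inst. Fourier 20 (1970).
\bibitem{COR} A. Campbell, S. O'Rourke, D. Renfrew, Universality for roots of derivatives of entire functions via finite free probability, arXiv:2410.06403.
\bibitem{FR} D. Farmer, R. Rhoades, Differentiation evens out zero spacings, Trans. Amer. Math. Soc. 357 (2005).
\bibitem{Fe} N. Feldheim, Zeroes of Gaussian analytic functions with translation-invariant distribution, Israel J. Math. 195 (2013).
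\bibitem{FY} R. Feng, D. Yao, Zeros of repeated derivatives of random polynomials, Anal. PDE 12 (2019).
\bibitem{Ga} A. Galligo, Modeling complex root motion of real random polynomials under differentiation, arXiv:2205.08747.
\bibitem{GNV} A. Galligo, J. Najnudel, T. Vu, Dynamics of rotationally invariant polynomial root sets under iterated differentiations, arXiv:2506.06263.
\bibitem{HHJK} B. Hall, C.-W. Ho, J. Jalowy, Z. Kabluchko, Roots of polynomials under repeated differentiation and repeated applications of fractional differential operators, arXiv:2312.14883.
\bibitem{HP} B. Hall, D. Perales, Repeated differentiation of deterministic polynomials with asymptotically radial root distributions, arXiv:2607.16954.
\bibitem{HV} B. Hall, T. Vu, Heat flow on polynomials: a proof of the heat flow conjecture and universality, arXiv:2612.39626.
\bibitem{Ha} A. Harper, Moments of random multiplicative functions, I, Forum Math. Pi 8 (2020).
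\bibitem{HK} J. Hoskins, Z. Kabluchko, Dynamics of zeroes under repeated differentiation, arXiv:2010.14320.
\bibitem{HKPV} J. B. Hough, M. Krishnapur, Y. Peres, B. Vir\'ag, \emph{Zeros of Gaussian Analytic Functions and Determinantal Point Processes}, Amer. Math. Soc., 2009.
\bibitem{Ja} J. Jalowy, Heat flow and repeated differentiation of polynomials with i.i.d. roots, arXiv:2609.24867.
\bibitem{KKM} Z. Kabluchko, B. Khoruzhenko, A. Marynych, On the distribution patterns of zeros for random polynomials with regularly varying coefficients, arXiv:2511.12302.
\bibitem{Ka} J.-P. Kahane, Sur le chaos multiplicatif, Ann. Sci. Math. Qu\'ebec 9 (1985).
\bibitem{KP} J.-P. Kahane, J. Peyri\`ere, Sur certaines martingales de Benoit Mandelbrot, Adv. Math. 22 (1976).
\bibitem{KT} A. Kiselev, C. Tan, The flow of polynomial roots under differentiation, Ann. PDE 8 (2022).
\bibitem{La} H. Lacoin, Convergence in law for complex Gaussian multiplicative chaos in phase III, Ann. Probab. 50 (2022).
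\bibitem{LRV} H. Lacoin, R. Rhodes, V. Vargas, Complex Gaussian multiplicative chaos, Comm. Math. Phys. 337 (2015).
\bibitem{NPS} J. Najnudel, E. Paquette, N. Simm, Secular coefficients and the holomorphic multiplicative chaos, arXiv:2011.01823.
\bibitem{NPSV} J. Najnudel, E. Paquette, N. Simm, T. Vu, The Fourier coefficients of the holomorphic multiplicative chaos in the limit of large frequency, preprint, 2025.
\bibitem{NV} J. Najnudel, T. Vu, Root dynamics of differentiated polynomials with rotationally invariant structure, arXiv:2607.05054.
\bibitem{OR} S. O'Rourke, Repeated differentiation of random polynomials with i.i.d. rotationally invariant roots, arXiv:2609.23909.
\bibitem{OS} S. O'Rourke, S. Steinerberger, A nonlocal transport equation modeling complex roots of polynomials under differentiation, arXiv:1910.12161.
\bibitem{PS} R. Pemantle, S. Subramanian, Zeros of a random analytic function approach perfect spacing under repeated differentiation, arXiv:1409.7956.
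\bibitem{RV} R. Rhodes, V. Vargas, Gaussian multiplicative chaos and applications: a review, Probab. Surv. 11 (2014).
\bibitem{St} S. Steinerberger, A nonlocal transport equation describing roots of polynomials under differentiation, Proc. Amer. Math. Soc. 147 (2019).
\end{thebibliography}

\end{document}
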